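# Tight Approximation Ratios of Cell Sketches for Euclidean *k*-Medians Under Merging and Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract** A cell sketch replaces each cell of a partitioned data set by one weighted point, and a black-box $\lambda$-approximate $k$-medians algorithm is then run on these points. Chong et al. proved the ratio $2\lambda+1$ when the points are cell medians and the partition is 1-dominant, that is, each cell lies within one optimal cluster. We determine how far this can be improved in Euclidean space. Suppose that 1-dominant cells are built by $L$ rounds of merging, each of which sees only the representatives and weights of the previous round. A rule tuned to $L$ and $\lambda$ achieves the ratio $\lambda+2-2^{1-L}$ in every dimension, and no deterministic rules that commute with isometries do better. If one rule, respecting similarities and rescaling of weights, is used at all depths, then either it is the mean or its ratio grows exponentially with $L$. If cells are refined instead, and represented by medians, the ratio $(1+\delta)\sqrt{\lambda^2+1}$ is attainable without dominance, with a number of subcells independent of the dimension. With medians or means as representatives, beating $\sqrt{\lambda^2+1}$ by a constant requires exponentially many subcells in the dimension.

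**Keywords** data streams, $k$-medians, dominance, error accumulation, lower bound

## 1 Introduction

Many clustering algorithms for data streams and distributed data keep just two things about a group of points: a representative and a count. When memory runs short, or when summaries travel up a network, groups are merged. The raw points are gone by then, so the new representative must be computed from the old ones.

Chong et al. [1] use such a sketch for $k$-medians, with grid cells as the groups. They call it *1-dominant* if all points of each cell have the same nearest optimal median. They show that if each cell is then represented by its median, a $\lambda$-approximate solution for the sketch is $(2\lambda+1)$-approximate for the data. Their motivation is that divide-and-conquer methods accumulate errors: the guarantee of [2] is exponential in the number of levels.

Their analysis leaves two questions. First, the algorithms of [1] themselves merge cells, when the grid is doubled and when sparse cells are absorbed, and they store means to save time. What is the best ratio after several rounds of merging, and which representative attains it? Second, a finer grid costs memory exponential in the dimension. How much can be gained by refining cells without paying this cost?

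The closest tight result we know concerns one round, $k=\lambda=1$, and points on a line, where the optimal ratio is 2 [3, 4]. Our contributions are as follows.

- For 1-dominant sketches built in $L$ rounds, we obtain the ratio $\lambda+2-2^{1-L}$ for all $k$ and all dimensions (Theorem 1). The representative minimizes a sum of $p$-th powers of distances, with $p=2-2^{1-L}/(\lambda+1)$. At every depth, this ratio is smaller than the one-round bound $2\lambda+1$.
- We prove a matching lower bound for deterministic rules that commute with isometries, and on the line also for those that commute with translations and dilations (Theorem 2). In dimension at least $L$, the first bound already holds for grid doubling.
- Among rules that respect similarities and rescaling of weights, the mean is the only one whose repeated use does not lead to exponential error (Theorem 3). This justifies the use of means in [1] when the depth is unbounded.
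- For refinement with median representatives, the limiting ratio in high dimension is $\sqrt{\lambda^2+1}$. It is reached within a factor $1+\delta$ using $(k+1)^{O(1/\delta^2)}$ subcells per cell, and subexponentially many subcells cannot beat it by a constant (Theorems 4 and 5).

Section 2 sets up the model. Sections 3 and 4 give the upper and lower bounds for merging, and Section 5 treats refinement. Section 6 discusses related work, and Section 7 concludes.

## 2 Problem Definition

Let $T$ be a multiset of $n$ points in $\mathbb R^\xi$ with the Euclidean norm $|\cdot|$. For a set $M\subset\mathbb R^\xi$ of at most $k$ medians, let $d(t,M)=\min_{m\in M}|t-m|$ and $C_M(T)=\sum_{t\in T}d(t,M)$. The minimum cost is OPT.

The parts of a partition of $T$ are called *cells*. They need not be grid cells. A cell $X$ has a weight $w(X)$, its number of points, and a representative $\rho(X)$. We write $\rho(t)$ for the representative of the cell containing $t$, and $c_X(y)=\sum_{t\in X}|t-y|$. The weighted representatives form the sketch $\widetilde T$. For $\lambda\ge1$, a *$\lambda$-solution* is a set $M'$ of at most $k$ medians with $C_{M'}(\widetilde T)\le\lambda\min_M C_M(\widetilde T)$.

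**Definition 1** ([1]). *A partition is $(1-\epsilon)$-dominant if there are an optimal solution $M^*$ and, for each cell $X$, a median $o(X)\in M^*$, such that for all but $\epsilon n$ points the median chosen for their cell is a nearest one in $M^*$.*

Let $\Delta$ be the diameter of $M^*$. As in [1], the triangle inequality gives, for every $\lambda$-solution $M'$,

$$C_{M'}(T)\le\sum_{t\in T}\big(|t-\rho(t)|+\lambda\, d(\rho(t),M^*)\big), \tag{1}$$

and, for a $(1-\epsilon)$-dominant partition,

$$\sum_X c_X(o(X))\le \mathrm{OPT}+\epsilon\Delta n. \tag{2}$$

**Definition 2.** *A rule is a deterministic map from finite multisets of points with positive integer weights to $\mathbb R^\xi$. A scheme of depth $L\ge1$ is a sequence of rules $f_1,\dots,f_L$. A merge tree for a cell is a rooted tree whose leaves, all at depth $L$, hold the points of the cell, possibly with multiplicities as weights. A node of height $i$ stores the total weight of its children and the point obtained by applying $f_i$ to them. The point at the root represents the cell.*

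A node may have a single child, so a group need not be merged in every round. The *ratio* of a scheme is the supremum of $C_{M'}(T)/\mathrm{OPT}$ over all data sets, 1-dominant partitions, merge trees and $\lambda$-solutions.

A rule *commutes* with a map $S$ if applying $S$ to all its input points applies $S$ to its output. Dilations have positive factors, and similarities are compositions of isometries and dilations. Suppose that a rule commutes with isometries, or with translations and dilations. If all its inputs are located at $o$, then it returns $o$, since the input is fixed by the point reflection or by the dilations about $o$.

The following lemma reduces our problem to a single cell.

**Lemma 1.** *(a) Suppose that every cell $X$ of a $(1-\epsilon)$-dominant partition satisfies*

$$c_X(\rho(X))+\lambda w(X)\,|\rho(X)-o|\le\theta\, c_X(o)\quad\text{for all }o\in\mathbb R^\xi. \tag{3}$$

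*Then every $\lambda$-solution costs at most $\theta(\mathrm{OPT}+\epsilon\Delta n)$.*

*(b) Let $X$ have weight $w\ge2$ and representative $\rho$. Add a second cell of $W=\lceil\lambda w\rceil-1$ copies of a point $o$, represented by $o$. For $k=1$, the partition is 1-dominant and $\{\rho\}$ is a $\lambda$-solution, with ratio at least*

$$\frac{c_X(\rho)+W|\rho-o|}{c_X(o)}.$$

*Proof.* Part (a) follows from (1), (3) and (2). In (b), dominance is automatic because $k=1$. The sketch optimum is $\min(w,W)|\rho-o|$, and $\rho$ has sketch cost $W|\rho-o|\le\lambda\min(w,W)|\rho-o|$. Finally, $\mathrm{OPT}\le c_X(o)$. □

We give all lower bounds for $k=1$. They extend to every $k$ by adding $k-1$ singleton cells, sufficiently far from the data and from each other.

## 3 Merged Sketch and Its Approximation

### 3.1 Power Centers

A *$p$-center* of points $y_i$ with weights $w_i$ is a point $\rho$ minimizing $\sum_iw_i|y_i-\rho|^p$. It is a median for $p=1$ and the mean for $p=2$, and it is unique for $p>1$. We assume that it is computed exactly.

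**Theorem 1.** *Let*

$$\theta_L=\lambda+2-2^{1-L},\qquad p=2-\frac{2^{1-L}}{\lambda+1}.$$

*Build a $(1-\epsilon)$-dominant sketch by merge trees of depth $L$, taking the $p$-center at every internal node. Then, for every $k$ and $\xi$, every $\lambda$-solution costs at most $\theta_L(\mathrm{OPT}+\epsilon\Delta n)$.*

*Example 1.* For $\lambda=1$ and $L=1,2,3$, the exponents are $3/2,\ 7/4,\ 15/8$ and the ratios are $2,\ 5/2,\ 11/4$.

Throughout this section, put

$$A=2^L,\qquad \tau=\frac{2}{A(\lambda+1)}\le\frac1A,\qquad \beta=1-\tau .$$

Thus $p=1+\beta$ and $\theta_L=1+\beta(\lambda+1)$. Let $\psi(v)=|v|^{-\tau}v$, with $\psi(0)=0$. The $p$-center satisfies

$$\sum_i w_i\,\psi(y_i-\rho)=0. \tag{4}$$

*Overview of the Proof.* Applying a one-round bound at each level would lose a constant per level. Instead, we follow a random path from the root to a leaf and attach to each step a factor whose conditional mean is 1 by (4). We then bound the product of these factors using only the two ends of the path. The main difficulty is that, in more than one dimension, the path can turn around the optimal median.

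### 3.2 A Single Step

For $\rho\ne0$ and any $y$, define

$$h(\rho,y)=1+\frac{\langle\psi(y-\rho),\rho\rangle}{|\rho|^{1+\beta}},\qquad \zeta(\rho,y)=\max\Big\{\frac{\langle y,\rho\rangle}{|\rho|^2},\ \frac{|y|}{2|\rho|}\Big\}.$$

Both are invariant under scaling of $(\rho,y)$, and $h(\rho,0)=0$.

**Lemma 2.** $h\le2^\tau\min\{\zeta,\zeta^\beta\}$.

*Proof.* Assume $|\rho|=1$, and let $s=\langle y,\rho\rangle\le\zeta$ and $D=|y-\rho|$. The case $D=0$ is trivial. Otherwise $h=1+(s-1)D^{-\tau}$.

If $s\ge1$, then $D\ge s-1$, and concavity gives $h\le1+(s-1)^\beta\le2^\tau s^\beta\le2^\tau\zeta^\beta$. This is the claim, because $\zeta\ge1$. If $s<1\le\zeta$, then $h<1$ and the claim holds.

It remains to show $h\le2^\tau\zeta$ when $\zeta<1$. Put $g=(1-s)/(1-\zeta)$, so that $g\ge1+\zeta-s\ge1$ and $h=1-(1-\zeta)gD^{-\tau}$. Since $|y|\le2\zeta$,

$$D^2\le1+4\zeta^2-2s\le g^2+2\zeta(2\zeta-1).$$

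If $\zeta\le1/2$, then $D\le g$, so $h\le1-(1-\zeta)g^\beta\le\zeta$. If $1/2<\zeta<1$, then $D^2\le g^2+2\le4g^2$, so $h\le1-2^{-\tau}(1-\zeta)$. This is at most $2^\tau\zeta$, because

$$\zeta2^\tau+(1-\zeta)2^{-\tau}\ge2^{\tau(2\zeta-1)}\ge1. \qquad\square$$

### 3.3 A Whole Path

We first isolate an elementary inequality.

**Lemma 3.** *For real $B\ge4$, $0<a\le B$ and $0\le v\le1$,*

$$4a^{1/4}-3\le av+\tfrac32\sqrt B\,(1-v)(1-av/B).$$

*Proof.* The right side is nondecreasing in $B$, so we may take $B=\max\{4,a\}$.

If $a\ge4$, then $a\ge2\sqrt a$, and the right side is at least

$$\tfrac12\sqrt a\,\big(4v+3(1-v)^2\big)\ge\tfrac43\sqrt a\ge4a^{1/4}-3.$$

The last step is $(2a^{1/4}-3)^2\ge0$.

If $a\le4$, the right side equals

$$a-\big(\tfrac74a-3\big)(1-v)+\tfrac34a(1-v)^2 .$$

For $a\le12/7$ this is at least $a$, and $a\ge4a^{1/4}-3$ by the AM–GM inequality. For $12/7\le a\le4$, its minimum over real $v$ is $7/2-a/48-3/a$. So it suffices to show that

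$$G(a)=\frac{13}{2}-\frac a{48}-\frac3a-4a^{1/4}$$

is nonnegative on $[12/7,4]$. On this interval $G''(a)=-6a^{-3}+\frac34a^{-7/4}<0$, because $a^{5/4}<8$. At the endpoints, $G(12/7)=12/7+3-4(12/7)^{1/4}\ge0$ and $G(4)=17/3-4\sqrt2>0$. □

Write $x_+=\max\{x,0\}$.

**Lemma 4.** *Let $y_0,\dots,y_L$ be nonzero vectors with $|y_0|=1$. Put $R=|y_L|$ and $u=(1+R-|y_L-y_0|)/2\in[0,1]$. Then*

$$H:=\prod_{i=1}^L h(y_{i-1},y_i)_+\le\beta R+\tau Au .$$

*Proof.* First let $L=1$. The right side is nonnegative and equals $R+\tau(1-D)$, where $D=|y_1-y_0|$. Write $\langle y_1-y_0,y_0\rangle=cD$ with $c\in[-1,1]$. We need

$$1+cD^\beta\le\sqrt{1+2cD+D^2}+\tau(1-D).$$

The left side is affine in $c$ and the right side is concave, so it suffices to check $c=\pm1$. For $c=1$ the inequality is $D^\beta\le\beta D+\tau$, which is AM–GM. For $c=-1$ and $D\le1$, it follows from $D^\beta\ge D$. For $c=-1$ and $D>1$, the left side is negative and the right side is $\beta(D-1)>0$.

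Now let $L\ge2$, so that $A\ge4$ and $\tau\le1/4$. Let $\varphi_i$ be the angle between $y_{i-1}$ and $y_i$. By Lemma 2,

$$H\le A^\tau\min\{Z,Z^\beta\},\qquad Z=\prod_i\zeta(y_{i-1},y_i)=R\prod_i\max\{\cos\varphi_i,\tfrac12\}.$$

If some $\varphi_i\ge\pi/3$, then $Z\le R/2$. Since $A^\tau\le A^{1/A}\le\sqrt2$, we get $H\le R/\sqrt2\le\beta R$.

So assume that all $\varphi_i<\pi/3$. Let $\Phi$ be the angle between $y_0$ and $y_L$, and let $S=\sin^2(\Phi/2)$. The triangle inequality for the unit vectors $y_i/|y_i|$ gives $\sin(\Phi/2)\le\sum_i\sin(\varphi_i/2)$. By the Cauchy–Schwarz inequality,

$$\frac RZ=\prod_i\frac1{\cos\varphi_i}\ge1+2\sum_i\sin^2\frac{\varphi_i}2\ge1+\frac{2S}L .$$

For $r\ge0$, let $U(r)=(1+r-|ry_L/R-y_0|)/2$. This function is nondecreasing and concave, takes values in $[0,1]$, and has $U(0)=0$. In particular $u=U(R)\ge U(Z)$. It is therefore enough to prove

$$A^\tau\min\{Z,Z^\beta\}\le\beta Z(1+2S/L)+\tau A\,U(Z) \tag{5}$$

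for all $Z>0$. For $Z<1$ we have $U(Z)\ge Z\,U(1)$, so (5) follows from the case $Z=1$.

Let $Z\ge1$, $v=U(Z)$ and $a=A/Z\le A$. The law of cosines gives $(1+Z-2v)^2=(Z-1)^2+4ZS$, that is, $S=(1-v)(1-av/A)$. Divide (5) by $Z$, subtract $\beta$, and divide by $\tau$. It becomes

$$1+\frac{a^\tau-1}{\tau}\le av+\frac{2\beta}{\tau L}(1-v)(1-av/A). \tag{6}$$

Since $a^\tau$ is convex in $\tau$, the left side is nondecreasing in $\tau$. It is thus at most $4a^{1/4}-3$. Moreover,

$$\frac{2\beta}{\tau L}\ge\frac{2(A-1)}L\ge\frac32\sqrt A .$$

The last inequality is checked directly for $L=2,3$. For $L\ge4$ it follows from $A-1\ge3A/4$ and $L\le\sqrt A$. Now Lemma 3 with $B=A$ gives (6). □

*Proof of Theorem 1.* We verify (3) for a cell $X$ and a point $o$. It is trivial if $\rho(X)=o$. Otherwise, since $p$-centers commute with similarities, we may assume $o=0$ and $|\rho(X)|=1$.

Walk down from the root, choosing each child with probability proportional to its weight. Let $Y_0,\dots,Y_L$ be the stored points visited. Then $Y_0=\rho(X)$, and $Y_L$ is a uniformly random point of $X$. Let $H_j=\prod_{i\le j}h(Y_{i-1},Y_i)_+$, with $H_0=1$. If the walk visits the origin, the factor of that step is zero, and we keep the product at zero afterwards.

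When $Y_{i-1}\ne0$, (4) shows that $h(Y_{i-1},Y_i)$ has mean 1 given the nodes visited so far. Its positive part has mean at least 1, and hence $\mathbb EH_L\ge1$. Let $u=(1+|Y_L|-|Y_L-Y_0|)/2$. The bound of Lemma 4 also holds trivially when $H_L=0$, so

$$1\le\beta\,\mathbb E|Y_L|+\tau A\,\mathbb Eu .$$

Multiply by $\lambda+1$ and use $\tau A(\lambda+1)=2$. After substituting for $u$, we obtain

$$\mathbb E|Y_L-Y_0|+\lambda\le\big(1+\beta(\lambda+1)\big)\,\mathbb E|Y_L|=\theta_L\,\mathbb E|Y_L| .$$

This is (3) divided by $w(X)$. Lemma 1(a) completes the proof. □

*Remark.* Theorem 2 of [1] states the additive term $\epsilon\Delta n$ with coefficient 1, but a larger coefficient is needed even for median representatives. Take $k=2$, $\lambda=1$ and three cells on a line. The first has $2N-1$ points at 0, the second has $N$ points at each of 0 and 1, and the third has $2N+1$ points at 1. Represent the second by its median $1/2$. Then $\mathrm{OPT}=0$ and $\epsilon\Delta n=N$, whereas the sketch optimum $\{1/2,1\}$ costs $(3N-1)/2$ on the data. An arbitrarily small perturbation makes the three cells grid cells.

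## 4 Lower Bounds for Merging

### 4.1 Optimality at Every Depth

The rules in the next theorem may depend on the round, on $L$, $\lambda$ and $k$, and on the absolute weights.

**Theorem 2.** *A scheme of depth $L$ has ratio at least $\lambda+2-2^{1-L}$ in each of the following cases.*

*(a) Its rules commute with isometries of $\mathbb R^\xi$, where $\xi\ge1$. If $\xi\ge L$, the bound holds even when the nodes of height $i$ must be the nonempty cells of the grid of width $2^i$, for $i=1,\dots,L$.*

*(b) We have $\xi=1$, and its rules commute with translations and dilations.*

*Proof.* Consider a cell of weight $w\ge2$ with a fraction $q\in(0,3/4]$ of its points at $z$ and the rest at $o$. Suppose that its representative is $o+r(z-o)$ with $r\ge q$. Put $\lambda'=(\lceil\lambda w\rceil-1)/w\ge\lambda-1/w\ge1/2$. Lemma 1(b) gives a ratio of at least

$$\frac{(1-q)r+q|1-r|+\lambda'r}{q}\ge1+(1-2q+\lambda')\frac rq\ge\lambda+2-2q-\frac1w . \tag{7}$$

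(a) Two children of equal weight are merged to their midpoint, because the reflection in that point preserves the input. Start with a point $z$ of weight $N$. In round $j+1$, for $j=0,\dots,L-1$, merge the current node with a node consisting of $2^jN$ copies of a point $o_j$. If all $o_j=o$, then $r=q=2^{-L}$. Letting $N\to\infty$ in (7) proves the bound.

To realize this tree by grids, work in the first $L$ coordinates, with half-open grid cells aligned at the origin. Let $\mathbf 1$ be the all-ones vector and $e_j$ the $j$-th unit vector. For $0<\eta<1$, put

$$o=(2,4,\dots,2^L),\quad z=o-\mathbf 1,\quad o_0=o-\eta\mathbf 1,\quad o_j=o_0+\eta e_j\ \ (1\le j\le L).$$

The points $z$ and $o_0$ share a cell in every grid. For $j\geq 1$, the point $o_j$ is alone in its cell of width $2^i$ when $i\le j$, and shares the cell of $o_0$ when $i>j$. Place the second cell of Lemma 1(b) at $o_L$. The representatives are iterated midpoints, so the same bound follows as $\eta\to0$.

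(b) Here a rule may favor the left in one round and the right in another, so equal weights do not suffice. Fix $N\ge2$. Let $g_i(a)$ be the output of $f_i$ on $N$ children of weight $N^{i-1}$ each, of which $a$ are at 1 and the others at 0. Then $g_i(0)=0$ and $g_i(N)=1$. Let $a_i$ be the least positive integer with $g_i(a_i)\ge a_i/N$, and put $b_i=N+1-a_i$. Then $1-g_i(a_i-1)\ge b_i/N$.

We build two complete $N$-ary trees with leaves of weight 1. A *plain* node has all its leaves at $o$, and therefore stores $o$. An *active* leaf is at $z$. The root of each tree is active.

In the first tree, $o=0$ and $z=1$. An active node of height $i$ has $a_i$ active children, and its other children are plain. The fraction of leaves at $z$ is $q=\prod_i(a_i/N)$. Since the rules commute with dilations, the root has $r=\prod_ig_i(a_i)\ge q$.

In the second tree, $o=1$ and $z=0$. An active node of height $i$ has $b_i$ active children and $a_i-1$ plain ones. Now the fraction is $q'=\prod_i(b_i/N)$, and the root has $r'=\prod_i(1-g_i(a_i-1))\ge q'$.

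Since $a_ib_i\le(N+1)^2/4$, we have $\min\{q,q'\}\le\big(\frac{N+1}{2N}\big)^L$. Apply (7) to the corresponding tree and let $N\to\infty$. □

### 4.2 Error Accumulation

The rule of Theorem 1 depends on $L$. The next theorem shows what happens when the rule is fixed first and the depth grows.

**Theorem 3.** *Let $f$ be a rule in $\mathbb R^\xi$ that commutes with similarities and is unchanged when all weights are multiplied by a common integer. Use $f$ in every round. If $f$ is the weighted mean, the ratio is at most $\lambda+2$ for all $L$. Otherwise, there is a $\gamma>1$, depending only on $f$, such that the ratio is at least $(\lambda+1)\gamma^L-1$ for all $L$.*

*Proof.* If $f$ is the mean, the root stores the mean $\rho$ of the cell. Then $w|\rho-o|\le c_X(o)$ and $c_X(\rho)\le c_X(o)+w|\rho-o|$. These give (3) with $\theta=\lambda+2$.

Otherwise, take an input $(y_i,w_i)$ whose output $y$ differs from its mean $\bar y$. Let $\pi_i=w_i/\sum_jw_j$ and $o=\bar y-s(y-\bar y)$. As $s\to\infty$,

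$$|y-o|-\sum_i\pi_i|y_i-o|\ \longrightarrow\ |y-\bar y|>0 .$$

Fix $s$ so large that $o$ differs from $y$ and all $y_i$, and

$$\gamma:=\frac{|y-o|}{\sum_i\pi_i|y_i-o|}>1 .$$

Let $S_i$ be a similarity that fixes $o$ and maps $y$ to $y_i$. Let $B_0$ be a leaf of weight 1 at $y$. The subtrees of the root of $B_{j+1}$ are the trees $S_i(B_j)$, with their weights multiplied by $w_i$. By induction, the root of $B_j$ stores $y$, and the weighted average distance from its leaves to $o$ is $\gamma^{-j}|y-o|$.

Multiply all weights of $B_L$ by a large integer, and let $X$ be the resulting cell, of weight $w$. Then $w|y-o|=\gamma^Lc_X(o)$ and $c_X(y)\ge(\gamma^L-1)c_X(o)$. Apply Lemma 1(b) and let $w\to\infty$. □

## 5 Refined Sketch and Its Approximation

We now split each cell into subcells, with access to its points, and give each subcell its own representative.

### 5.1 Dimension-Free Refinement

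**Theorem 4.** *Let $0<\delta\le1$ and $J=\lceil16/\delta^2\rceil$. Given any partition of $T$, each cell can be split into at most $(k+1)^J$ subcells, without looking at the other cells, so that with medians as representatives every $\lambda$-solution costs at most*

$$(1+\delta)\sqrt{\lambda^2+1}\ \mathrm{OPT}.$$

*For a $(1-\epsilon)$-dominant partition, $2^J$ subcells per cell give the same bound with $\mathrm{OPT}+\epsilon\Delta n$ in place of $\mathrm{OPT}$.*

This is an existence result, and we make no claim about running time. The subcells are chosen by a pigeonhole argument used for $k$-means in [5, 6]. We show that for medians it yields a one-sided Pythagorean inequality.

*Proof.* Fix a cell $X$ and an integer $j\ge1$. Let $F_m$ be the optimal cost of $X$ with at most $m$ medians. By telescoping, some $m=j(j+1)^i$ with $0\le i<J$ satisfies

$$F_m-F_{m(j+1)}\le F_j/J .$$

Use the clusters of an optimal solution with $m\le(j+1)^J$ medians as subcells. Their medians satisfy $\sum_{t\in X}|t-\rho(t)|=F_m$. We claim that every set $M$ of at most $j$ points satisfies

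$$\sum_{t\in X}\sqrt{|t-\rho(t)|^2+d(\rho(t),M)^2}\le(1+\delta)\,C_M(X). \tag{8}$$

Let $\eta=\delta/4$. For each representative $\rho$ and each $o\in M$, add the median $\rho+\eta(o-\rho)$. There are now at most $m(j+1)$ medians, so the total saving is at most $F_j/J\le C_M(X)/J$.

Fix $t\in X$, with $\rho=\rho(t)$ and a nearest point $o\in M$. Put

$$r=|t-\rho|,\quad b=|\rho-o|,\quad D_t=|t-o|,\quad Q_t=\sqrt{r^2+b^2}.$$

Let $r'$ be the distance from $t$ to $\rho+\eta(o-\rho)$. Expanding the square gives $r^2-r'^2=\eta(Q_t^2-D_t^2)-\eta^2b^2$. If $Q_t>D_t$, the saving of $t$ is at least

$$(r-r')_+\ge\frac{r^2-r'^2}{2Q_t}\ge\frac\eta2\big((1-\eta)Q_t-D_t\big).$$

Here we used $r,b\le Q_t$ and $Q_t^2-D_t^2\ge Q_t(Q_t-D_t)$. If $Q_t\le D_t$, the last expression is nonpositive and is again a lower bound on the saving. Summing over $t$,

$$\sum_tQ_t\le\frac{1+2/(\eta J)}{1-\eta}\,C_M(X)\le\frac{1+\delta/2}{1-\delta/4}\,C_M(X)\le(1+\delta)\,C_M(X).$$

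Since $d(\rho,M)\le b$, this proves (8).

Now apply $x+\lambda y\le\sqrt{\lambda^2+1}\sqrt{x^2+y^2}$ to each term of (1). The first statement follows from (8) with $j=k$ and $M=M^*$. The second follows from (8) with $j=1$ and $M=\{o(X)\}$, together with (2). □

### 5.2 The Limit of Refinement

**Theorem 5.** *For all $\lambda\ge1$ and $\delta>0$ there is a $c>0$ such that, in every sufficiently large dimension $\xi$, some data set with $k=1$ and two cells has the following property. Refine the cells arbitrarily into at most $2^{c\xi}$ subcells, and represent each by a $p$-center for some $p\ge1$. Then some $\lambda$-solution costs at least $(\sqrt{\lambda^2+1}-\delta)\,\mathrm{OPT}$.*

*Proof.* Let $q=\xi-1$ and $w=2^q$. The first cell is $X=\{\pm q^{-1/2}\}^q\times\{0\}$. The second consists of $\mu w$ copies of $o=\lambda e_\xi$. Here $\mu\in(0,\lambda)$ is a dyadic rational close to $\lambda$, with $\mu>1$ if $\lambda>1$. Using $o$ as the median shows that $\mathrm{OPT}\le w\sqrt{\lambda^2+1}$.

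Fix a small $\alpha>0$, and call a subcell of $X$ *large* if it has at least $we^{-\alpha^2q/64}$ points. We show that, for large $q$, the representative $\rho$ of a large subcell has $|\rho|\le\alpha$.

Suppose that $|\rho|>\alpha$. For a unit vector $e$ and uniform $t\in X$, Hoeffding's inequality [7] gives $\Pr[\langle t,e\rangle>s]\le e^{-s^2q/2}$ for $s>0$. Take $e=\rho/|\rho|$ and $s=\alpha/4$. All but a fraction $e^{-\alpha^2q/64}$ of the points of the subcell then satisfy

$$|t-\rho|^2\ge1+|\rho|^2-\alpha|\rho|/2\ge1+\alpha^2/2 .$$

For large $q$, the average of $|t-\rho|$ over the subcell exceeds 1. By Jensen's inequality, so does the average of $|t-\rho|^p$. The origin gives exactly 1, a contradiction.

If there are at most $e^{\alpha^2q/128}$ subcells, the subcells of $X$ that are not large contain at most $\alpha w$ points when $q$ is large. Their representatives lie in the convex hull of $X$ and have norm at most 1. Hence $\sum_{t\in X}|\rho(t)|\le2\alpha w$, and for every point $y$,

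$$\Big|\,C_{\{y\}}(\widetilde T)/w-\big(|y|+\mu|y-o|\big)\Big|\le2\alpha. \tag{9}$$

If $\lambda>1$, then by (9) the sketch optimum is at least $(\lambda-2\alpha)w$, and the origin has sketch cost at most $(\mu\lambda+2\alpha)w$. So $y=0$ is a $\lambda$-solution for small $\alpha$. If $\lambda=1$, comparing a sketch optimum $y$ with the origin in (9) gives $(1-\mu)|y|\le4\alpha$.

In both cases, the cost of $y$ on the data is at least $w\big(1+\mu\lambda-(1+\mu)|y|\big)$. Choose $\mu$ close enough to $\lambda$, and then $\alpha$ small enough. The ratio is then at least $\sqrt{\lambda^2+1}-\delta$. □

## 6 Related Work

Dominance and the argument behind (1) are taken from Chong et al. [1]. Inequalities of this kind also underlie the divide-and-conquer algorithm of Guha et al. [2], whose guarantee after $L$ levels is $2^{O(L)}$. Costa and Farokhnejad [8] improve that hierarchical framework in general metrics. These methods keep $k$ or more points per group and do not assume dominance. Iterated medians are studied in robust statistics as the remedian [9].

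The case $L=k=1$ corresponds to distributed facility location. On the line, Filos-Ratsikas and Voudouris [3] proved a lower bound of 2, and the ratio 3 for the median of medians. Filos-Ratsikas et al. [4] attained 2 using the mean of the middle half of each group. Our lower bounds use their device of adding a group concentrated at the optimum. Anshelevich et al. [10] give a composition theorem for general metrics, which yields $2\lambda+1$ for exact local medians.

Naor and Oleszkiewicz [11] study the best constant $C$ in $\inf_z\mathbb E(|X-z|+|Y-z|)\le C\,\mathbb E|X-Y|$ for independent random vectors. It is 2 in Hilbert space and 3 over all Banach spaces. By a minimax argument, the former already implies that a point satisfying (3) exists when $L=\lambda=1$. The contribution of Theorems 1 and 2 is the exact dependence on the depth, which to our knowledge is new for $L\ge2$ even on the line.

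For $k$-means, Feldman et al. [5] and Barger and Feldman [6] refine a clustering until further splitting saves little, and obtain $(1+\delta)$-accurate summaries from centroids. Theorem 5 shows that refinement with centers and counts alone cannot achieve this for $k$-medians with a dimension-free number of subcells. Sohler and Woodruff [12] obtain dimension-free $k$-median coresets through a Pythagorean argument that records a residual distance in an extra coordinate.

Our lower bounds concern cell sketches passed to a black-box solver. They do not apply to general streaming algorithms. Exponentially fine grids [13] and sampling-based coresets [12, 14] both achieve ratios arbitrarily close to $\lambda$.

## 7 Conclusion

For Euclidean 1-dominant sketches built in $L$ rounds by deterministic rules that commute with isometries, the optimal ratio is exactly $\lambda+2-2^{1-L}$. It is attained by a power center whose exponent tends to 2, the exponent of the mean, as the depth grows. Refinement with median representatives lowers the ratio towards $\sqrt{\lambda^2+1}$, and no further unless the number of subcells is exponential in the dimension. Two questions remain open: the optimal ratio when each node of a merge tree may keep a fixed number $s>1$ of points, and the least number of subcells needed in Theorem 4.
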